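# Polynomial Safe Regions that Keep Collision Avoidance Feasible for Every Obstacle Configuration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control barrier functions (CBFs) based on the distance to a state-dependent convex safe region guarantee collision avoidance as long as a quadratic program, the CBF-QP, stays feasible. We ask which regions make it feasible for every configuration of static convex obstacles. For regions with continuously differentiable support functions, this holds exactly when some admissible input moves no supporting hyperplane outward. Such a region contains the convex hull of an entire maneuver.

Our main result is a quantitative converse for robots whose dynamics are invariant under a group of rigid motions. We assume a compact operating set, a Lipschitz body, and a Lipschitz braking controller that is twice continuously differentiable and exponentially stable near its steady state. Then one polynomial inequality of degree $d$, strongly convex in the workspace variable, defines a region within $O(1/d)$ of the braking hull for which the CBF-QP is always feasible. Under these assumptions the rate is optimal, even if convexity and feasibility are not required.

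## 1. Introduction

A robot with inertia must keep obstacles away from both its body and the space it needs to stop. Thirugnanam, Zeng and Sreenath [1] describe this space by a *strongly convex map*, which is a convex region depending smoothly on the state. Each obstacle then contributes one constraint to a CBF-QP, and the constraint can be updated in microseconds.

Their safety theorem assumes that the CBF-QP is feasible. Their quadrotor uses a heuristic braking corridor, for which a wall and a floor can violate this assumption at arbitrarily low speed (Section 6.1).

The region is designed before the obstacles are known. It is therefore natural to ask whether one strongly convex map can guarantee feasibility in all environments, and how large and complicated it must be. We show that, given a regular braking controller, it can be a single polynomial inequality that nearly coincides with the convex hull of the braking maneuver.

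### 1.1. Related work and contributions

#### 1.1.1. Feasibility of collision avoidance constraints

Backup CBFs [2] obtain feasibility by simulating a backup controller online. They impose a continuum of constraints [3], which implementations sample. A soft minimum of the samples gives a single constraint, but the controller must blend into the backup input when that constraint nears infeasibility [4]. Backup controllers can be designed by sum-of-squares methods [5]. Barriers that share a backup input are known to be compatible [6, 7].

Obstacle-independent sets appear in reachability-based planning [8] and in feedback motion prediction [9, 10]. For the unicycle, [10] constructs sets that shrink along trajectories, calls this property *positive inclusion*, and notes that it makes safety assessments consistent over time.

Our *first contribution* is the elementary observation that shrinking is also necessary for obstacle-independent feasibility.

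#### 1.1.2. Polynomial approximation under constraints

A fixed convex body can be approximated by sublevel sets of convex polynomials [11]. Sufficiently smooth exponentially stable systems have polynomial Lyapunov functions on bounded sets [12]. Approximation rates are known for discounted optimal control [13], where the discount allows the differential inequality to be made strict.

That slack is unavailable here. A region cannot keep shrinking at rest, and any outward motion, however slow, is infeasible against a close enough obstacle.

Our *main contribution* is an approximation theorem that preserves convexity and the shrinking inequality exactly, at the rate that is optimal for Lipschitz data. To our knowledge, even the existence of such polynomial regions is new. Compared with [2–4], the resulting filter has one smooth, always feasible constraint per obstacle and simulates no trajectory online. The proof uses classical convolution estimates and geometrically clustered scales, an idea from rational approximation due to Newman [14].

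### 1.2. Notation

The Euclidean norm is $|\cdot|$, and $\mathbb B$ is the closed unit ball. Lipschitz continuity of set-valued maps refers to the Hausdorff distance. Degree means total degree unless stated otherwise.

### 1.3. Paper structure

Section 2 poses the problem, and Section 3 collects standard tools. Section 4 characterizes feasibility, Section 5 gives the main results, and Section 6 treats two examples. The longer proofs are in the appendices.

## 2. Problem description and outline of main results

### 2.1. Problem description

The state is $x=(p,R,y)$. The frame $(p,R)$ ranges over $SE(l)$, or over a closed subgroup preserved by the dynamics. The internal state $y$ ranges over an open set $\mathcal Y\subset\mathbb R^n$. The dynamics are

$$\dot p=R\,F(y,u),\qquad \dot R=R\,\Omega(y,u),\qquad \dot y=G(y,u).\tag{2.1}$$

The maps $F,\Omega,G$ are continuous and affine in $u$, and $\Omega$ is skew-symmetric. The input set $\mathcal U\subset\mathbb R^m$ is compact and convex. The robot occupies $p+R\,\mathcal B(y)$, where $\mathcal B$ is locally Lipschitz with nonempty compact values.

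Operating limits, such as speed and tilt bounds, are given by a $C^1$ function $V$ such that $Y=\{y\in\mathcal Y:V(y)\le1\}$ is compact. We consider states with $V(y)<1$. Fix $\alpha>0$ and define the admissible inputs by

$$\mathcal U(y)=\{u\in\mathcal U:\ \nabla V(y)\cdot G(y,u)\le\alpha(1-V(y))\}.$$

A *safe region* is a map $\mathcal C(x)=p+R\,K(y)$, where $K(y)\supset\mathcal B(y)$ is compact and convex. Obstacles are static nonempty compact convex sets $\mathcal O_i$. With $h_i(x)=\operatorname{dist}(\mathcal C(x),\mathcal O_i)^2$, the constraints of the CBF-QP are

$$u\in\mathcal U(y),\qquad \dot h_i(x,u)\ge-\alpha h_i(x)\quad\text{for all }i.\tag{2.2}$$

**Definition 2.1 (Universal feasibility).** A safe region is *regular* if its support function $H(x,\nu)=\max_{z\in\mathcal C(x)}\nu\cdot z$ has a derivative $D_xH$ that is continuous in $(x,\nu)$ for $|\nu|=1$. A regular region is *universally feasible* if (2.2) is feasible at every state $x$, for every finite family of obstacles disjoint from $\mathcal C(x)$.

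**Assumption 2.2 (Braking controller).** There is a feedback $\kappa:\mathcal Y\to\mathcal U$ with $\kappa(y)\in\mathcal U(y)$ on $Y$. Its closed-loop maps, written $F(y),\Omega(y),G(y)$, satisfy the following.

1. They are locally Lipschitz on $\mathcal Y$ and $C^2$ near $0\in\mathcal Y$.
2. $F(0)=0$, $G(0)=0$, and $J=DG(0)$ is Hurwitz.
3. Every solution of $\dot y=G(y)$ stays in $\mathcal Y$ and converges to $0$.

We allow $\Omega(0)\ne0$. The assumption therefore includes vehicles that settle into a loiter circle, with the frame origin placed at the center of the turn.

A map $D$ from $\mathcal Y$ to nonempty compact convex sets is *shrinking* if $p(t)+R(t)D(y(t))$ is nonincreasing under inclusion along every closed-loop trajectory. The *braking hull* is

$$S(y)=\operatorname{cl}\operatorname{conv}\bigcup_{t\ge0}\bigl(p(t)+R(t)\mathcal B(y(t))\bigr),$$

where the closed-loop trajectory starts at $(0,I,y)$.

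### 2.2. Outline of the main results

1. *(Characterization, Theorem 4.1)* A regular region is universally feasible exactly when, at each state, some admissible input moves no supporting hyperplane outward.
2. *(Polynomial regions, Theorem 5.1)* Under Assumption 2.2, some universally feasible strongly convex map of degree at most $d$ lies within $O(1/d)$ of the braking hull on $Y$.
3. *(Optimality, Theorem 5.2)* For one fixed system satisfying Assumption 2.2, every outer approximation of the braking hull by a polynomial inequality of degree at most $d$ has error at least $1/(8d)$.

## 3. Background

### 3.1. Strongly convex maps and distance derivatives

A strongly convex map [1] has the form $\mathcal C(x)=\{z:A_k(x,z)\le0\ \forall k\}$. The finitely many $A_k$ are $C^2$, with $\nabla_z^2A_k\succ0$ for all $z$. The values are compact with nonempty interior, and the active gradients are linearly independent.

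Standard sensitivity analysis [15] shows that such a map is regular, with

$$D_xH(x,\nu)=-\lambda^\top D_xA(x,z^*).\tag{3.1}$$

Here $z^*$ is the support point and $\lambda\ge0$ is its multiplier. Minkowski sums of regular maps are regular.

If $\mathcal C(x)$ is disjoint from an obstacle $\mathcal O$, their distance is
$$s=\max_{|\nu|=1}\Bigl(\min_{o\in\mathcal O}\nu\cdot o-H(x,\nu)\Bigr),$$
and the maximizer $\nu^*$ is unique. Danskin's theorem [15] shows that $h=s^2$ is $C^1$ and that

$$\dot h\ge-\alpha h\iff \dot H(x,\nu^*,u)\le\alpha s/2,\tag{3.2}$$

where $\dot H=D_xH\,\dot x$.

### 3.2. Two classical inequalities

*Chebyshev's inequality* [16]. If a polynomial of degree at most $k$ is bounded by $M$ on $r\mathbb B$, then it is bounded by $M(2|y|/r)^k$ at points with $|y|\ge r$. This follows from the univariate case on lines through the origin.

*Bernstein's inequality* [17]. If the Fourier transform of $\varphi\in L^1$ is supported in $\mathbb B$, then $\|\partial_e\varphi\|_1\le\|\varphi\|_1$ for every unit vector $e$.

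## 4. Universally feasible regions and braking hulls

**Theorem 4.1 (Characterization).** *For a regular safe region, the following are equivalent.*

1. *It is universally feasible.*
2. *At every state, (2.2) is feasible for any $m+1$ unit balls disjoint from $\mathcal C(x)$.*
3. *At every state, some $u\in\mathcal U(y)$ satisfies $\dot H(x,\nu,u)\le0$ for all unit $\nu$.*

*In this case, every state $x_0$ starts an admissible trajectory on $[0,\infty)$ along which $\mathcal C(x(t))$ is nonincreasing. In particular, $\mathcal C(x_0)$ contains the convex hull of the body swept along that trajectory.*

*Proof.* See Appendix A. ∎

A universally feasible region must therefore contain the hull of some maneuver. Once a braking controller is fixed, there is a smallest candidate.

**Lemma 4.2 (Braking hull).** *Under Assumption 2.2, $S$ is compact-valued, locally Lipschitz and shrinking. It is contained in every shrinking map that contains $\mathcal B$.*

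*Proof.* See Appendix B. ∎

The braking hull is generally neither regular nor strictly convex, so it cannot be used directly in the framework of [1].

## 5. Main result: Polynomial safe regions

A fixed workspace point $z$ has frame coordinates $w=R^\top(z-p)$. During braking, a function $P(y,w)$ changes at the rate

$$\mathcal LP=\nabla_yP\cdot G(y)-\nabla_wP\cdot\bigl(F(y)+\Omega(y)w\bigr).$$

**Theorem 5.1 (Polynomial safe regions).** *Let Assumption 2.2 hold, and let $D\supset\mathcal B$ be a locally Lipschitz shrinking map, for example $D=S$. There are constants $C,d_0$ such that, for every $d\ge d_0$, some polynomial $P(y,w)$ of degree at most $d$ satisfies the following for all $y\in Y$.*

1. *$\nabla_w^2P(y,w)\succ0$ for all $w\in\mathbb R^l$.*
2. *$D(y)\subset\{w:P(y,w)<0\}$ and $\{w:P(y,w)\le0\}\subset D(y)+(C/d)\mathbb B$.*
3. *$\mathcal LP(y,w)\ge0$ whenever $P(y,w)=0$.*

*Consequently,*
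$$\mathcal C(x)=\{z:P(y,R^\top(z-p))\le0\}$$
*is a universally feasible strongly convex map. The input $\kappa(y)$ satisfies (2.2) for every family of obstacles disjoint from $\mathcal C(x)$.*

*Proof.* See Appendix C. ∎

The main difficulty is the accumulation of errors. Smoothing at resolution $\varepsilon$ violates the shrinking inequality by $O(\varepsilon)$ per unit time, and braking lasts forever.

We treat $|y|\lesssim\varepsilon$ by an algebraic correction. Reaching that set takes time of order $\log(1/\varepsilon)$, so a uniform resolution would still lose a logarithm in our estimates. At the scale $|y|\approx2^{-j}$ we therefore use resolution $\varepsilon2^{-j/2}$, which costs degree $O(2^{-j/2}/\varepsilon)$ in $y$. Both the errors and the degrees are summable over $j$.

**Theorem 5.2 (Optimality of the rate).** *There is a braking controller satisfying Assumption 2.2 for a spherical double integrator in $\mathbb R^3$ with the following property. If a polynomial $P$ of degree at most $d$, $d\ge1$, satisfies*
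$$S(y)\subset\{w:P(y,w)\le0\}\subset S(y)+\varepsilon\mathbb B\qquad\text{for all }y\in Y,$$
*then $\varepsilon\ge1/(8d)$.*

*Proof.* See Appendix D. ∎

Theorem 5.2 assumes neither convexity nor feasibility. In the class covered by Assumption 2.2, these two requirements therefore cost nothing in the worst-case order of approximation.

**Corollary 5.3 (Strong safety without a feasibility assumption).** *Consider finitely many obstacles and finitely many robots, each satisfying Assumption 2.2 and using a region from Theorem 5.1. Impose the operating limits and one distance constraint for each robot–obstacle and robot–robot pair.*

*The joint CBF-QP is feasible wherever all distances are positive and each robot has $V<1$. Under any measurable feasible feedback, every maximal Filippov solution starting in this set exists for all time and remains in it.*

*Proof.* For two robots, the argument for (3.2) gives $\dot s=-\dot H^i(\nu^*)-\dot H^j(-\nu^*)$. Simultaneous braking therefore satisfies every constraint.

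The rest follows the safety argument of [1]. The feasible input map has compact convex values and a closed graph, so it contains the Filippov regularization of the feedback. Each barrier $h$ or $1-V$ thus stays above $e^{-\alpha t}$ times its initial value. The internal states stay in compact sets and the frame velocities are bounded, so solutions are global. ∎

**Remark 5.4 (Scope).** The filter admits every state within the operating limits whose braking hull has clearance greater than $C/d$ from the obstacles. For curved maneuvers, a backup CBF can admit more states because it takes no convex hull. Theorem 5.1 does not optimize the braking controller, and its constants depend on that controller. Smoother data may allow faster rates.

## 6. Examples

### 6.1. Example 1: The quadrotor

The quadrotor in [1] has velocity $v$, thrust direction $b$, and acceleration $\dot v=Tb-ge_3$. Its inputs are the thrust per unit mass $T$ and the body rates $\omega$, which we take in a compact convex set.

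Its safe region is the Minkowski sum of a strictly convex body, symmetric in each body coordinate, and the ellipsoid

$$\Bigl\{z:\ (z-\tfrac\xi2)^\top\Bigl(25I-24\frac{\xi\xi^\top}{\langle\xi\rangle^2}\Bigr)(z-\tfrac\xi2)\le0.01+\frac{\langle\xi\rangle^2}4\Bigr\},\qquad \xi=v\Bigl(T_b+T_r\Bigl(1+\frac{v\cdot b}{\langle v\rangle}\Bigr)\Bigr).$$

Here $\langle v\rangle=(\epsilon_0^2+|v|^2)^{1/2}$ and $T_b,T_r,\epsilon_0>0$.

*No choice of these constants makes the region universally feasible near hover.* Take the identity attitude and $v=\sigma e_1$ with $\sigma>0$ small. Write $a=T-g$ and consider the directions $e_1$ and $-e_3$.

By symmetry, rotating the body does not change its support values in these directions to first order. The support value of the ellipsoid is $\nu\cdot\xi/2$ plus a smooth function that is even in each coordinate of $\xi$. Hence, uniformly over the inputs,

$$\dot H(-e_3)=-\tfrac12(T_b+T_r)a+O(\sigma^2),\qquad \dot H(e_1)=\sigma\Bigl(1+\frac{T_ra}{2\langle v\rangle}\Bigr)+O(\sigma^2).$$

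If the first quantity is nonpositive, then $a\ge-O(\sigma^2)$, and the second is positive. By (3.2) and compactness of the input set, a sufficiently close floor and wall make the CBF-QP infeasible. This does not contradict [1], where feasibility is a hypothesis.

Theorem 5.1 supplies a replacement. Let the frame consist of position and yaw, and let $y=(v,b_1,b_2)$ be expressed in that frame. The linearization at hover is

$$\dot v_1=gb_1,\quad \dot v_2=gb_2,\quad \dot v_3=a,\quad \dot b_1=\omega_2,\quad \dot b_2=-\omega_1,$$

which is controllable. Suppose the hover input is interior to $\mathcal U$, and project a stabilizing linear feedback onto $\mathcal U$. Assumption 2.2 then holds with $\mathcal Y$ its basin of attraction and $V$ a proper Lyapunov function on that basin.

### 6.2. Example 2: A minimal corridor for the double integrator

Let $\dot p=v$ and $\dot v=u$ with $|u|\le1$. Take the body $\mathbb B$ and $V=|v|^2/v_{\max}^2$. Full braking sweeps the corridor
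$$S_*(v)=\mathbb B+[0,1]\,v|v|/2.$$

This corridor is minimal: *if a universally feasible region has $K(v)\subset S_*(v)$ at some $v$, then $K(v)=S_*(v)$.* Indeed, the trajectory in Theorem 4.1 travels at least $|v|^2/2$ in the direction of $v$. The only unit ball in $S_*(v)$ with that displacement is the terminal one. Thus $K(v)$ contains both end balls, and hence their convex hull.

The controller $\kappa(v)=-v/\max(|v|,\sigma)$, with $\sigma>0$, satisfies Assumption 2.2. Its stopping distance exceeds $|v|^2/2$ by at most $\sigma^2/2$. By Theorem 5.1, universally feasible polynomial regions approach $S_*$ uniformly on $Y$ to any accuracy.

## 7. Conclusion

For regular safe regions, feasibility in every environment is equivalent to the ability to shrink. Under Assumption 2.2, the smallest region that shrinks with the braking controller can be approximated by one strongly convex polynomial inequality. The approximation preserves feasibility exactly and has the optimal worst-case order $1/d$. We have not optimized the constants, and finding low-degree regions for specific vehicles remains a computational task.

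## Appendix A. Proof of Theorem 4.1

Statement 3 implies statement 1 by (3.2), and statement 1 implies statement 2.

Assume statement 2, and fix $x$ and $s>0$. For a unit vector $\nu$, let $z(\nu)$ be a support point of $\mathcal C(x)$. The unit ball centered at $z(\nu)+(1+s)\nu$ has distance $s$ from $\mathcal C(x)$ and separating direction $\nu$.

By (3.2), any $m+1$ of the compact convex sets
$$\{u\in\mathcal U(y):\dot H(x,\nu,u)\le\alpha s/2\},\qquad |\nu|=1,$$
intersect. Helly's theorem gives a point common to all of them. Letting $s\to0$ and using compactness proves statement 3.

The inputs in statement 3 form a map with nonempty compact convex values and a closed graph. The corresponding differential inclusion has local solutions [18]. Along them, $1-V(y(t))\ge e^{-\alpha t}(1-V(y_0))$ and the frame velocity is bounded, so they extend to $[0,\infty)$. Each $H(x(t),\nu)$ is nonincreasing, and therefore so is $\mathcal C(x(t))$. ∎

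## Appendix B. Proof of Lemma 4.2

Choose linear coordinates in which $J+J^\top\prec0$. The flow of $G$ is then an exponential contraction on a small ball around $0$. Trajectories from a compact subset of $\mathcal Y$ enter this ball within a uniform time. For two such trajectories and some $\gamma>0$,

$$|y(t)|\le Ce^{-\gamma t},\qquad |y(t)-y'(t)|\le Ce^{-\gamma t}|y_0-y_0'|.$$

Since $\frac d{dt}(RR'^\top)=R(\Omega(y)-\Omega(y'))R'^\top$, we obtain $\|R(t)-R'(t)\|\le C|y_0-y_0'|$ for all $t$.

Since $F(0)=0$, the quantity $|F(y(t))|$ decays exponentially. Integrating $\dot p=RF$ shows that $p(t)$ is bounded and that $|p(t)-p'(t)|\le C|y_0-y_0'|$.

The swept bodies are thus bounded and Lipschitz in $y_0$, uniformly in $t$. Unions and closed convex hulls preserve these bounds.

The map $S$ is shrinking because the hull of a later part of a trajectory lies in the hull of the whole trajectory. Finally, a shrinking map that contains $\mathcal B$ contains every future body, and hence contains $S$. ∎

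## Appendix C. Proof of Theorem 5.1

For all small $\varepsilon>0$, we construct a polynomial of degree $O(1/\varepsilon)$ with error $O(\varepsilon)$. Taking $\varepsilon$ to be a suitable multiple of $1/d$ then proves the theorem.

Constants $C$ and $M_i$ are independent of $\varepsilon$ and of the scale index $j$. The symbol $\eta$ denotes a *negligible* quantity, meaning one that is $O(\varepsilon^k)$ for every $k$, uniformly in $j$ and in the point considered.

### C.1. Normalization and the correction at rest

After a linear change of $y$, we may assume that $\mathbb B\subset\mathcal Y$ and

$$y\cdot G(y)\le-\gamma|y|^2\qquad(|y|\le1)\tag{C.1}$$

for some $\gamma>0$. Put $Y_1=Y\cup\mathbb B$.

The converse Lyapunov theorem [19] gives a smooth function on $\mathcal Y$ whose derivative along $G$ is negative away from $0$. By $C^1$ polynomial approximation and scaling, there is a polynomial $V_0(y)$ with $\mathcal LV_0\le-1$ on $Y_1\cap\{|y|\ge1/4\}$.

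Write $\Omega_0=\Omega(0)$, and let $F_1,\Omega_1$ be the derivatives of $F,\Omega$ at $0$. Define the linear maps

$$\Xi y=-\int_0^\infty e^{t\Omega_0}F_1e^{tJ}y\,dt,\qquad \Theta(y)=-\int_0^\infty e^{t\Omega_0}\,\Omega_1(e^{tJ}y)\,e^{-t\Omega_0}\,dt.$$

The matrix $\Theta(y)$ is skew-symmetric. Differentiating the integrands in $t$ gives

$$\Xi J+\Omega_0\Xi=F_1,\qquad \Theta(Jy)+\Omega_0\Theta(y)-\Theta(y)\Omega_0=\Omega_1(y).$$

Set $\tilde w=w+\Xi y+\Theta(y)w$. These identities show that, for $y\in Y_1$ and bounded $w$,

$$\mathcal L\tilde w=-\Omega_0\tilde w+O(|y|^2),\qquad\text{and hence}\qquad \mathcal L|\tilde w|^2=O(|y|^2).\tag{C.2}$$

Skew-symmetry also gives $(I+\Theta)^\top(I+\Theta)\succeq I$.

Let $Z^\circ=\{(y,w):y\in Y_1,\ \operatorname{dist}(w,D(y))\le1\}$. Choose $\rho>0$ with $|\tilde w|\le\rho/2$ on $Z^\circ$. Then choose $W\ge4\rho$ so large that
$$Z^\circ\subset Z:=Y_1\times W\mathbb B$$
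and $|\tilde w|\ge|w|/2$ whenever $y\in Y_1$ and $|w|\ge W$.

### C.2. Smoothing in the workspace

Let $\beta:\mathbb R^n\to[0,1]$ be a Lipschitz cutoff with compact support in $\mathcal Y$, equal to $1$ on an open neighborhood $Y_2$ of $Y_1$. Define
$$a(y,w)=\beta(y)\operatorname{dist}(w,D(y))+(1-\beta(y))|w|.$$
This function is globally Lipschitz and is convex in $w$.

In each dimension, fix a radial Schwartz function $\varphi\ge0$ of integral one whose Fourier transform is supported in $\mathbb B$. For example, normalize the square of a real radial Schwartz function with Fourier support in $\mathbb B/2$. Let $\varphi_\delta$ be its rescaling to width $\delta$, with integral one.

Let $\hat a$ be the convolution of $a$ with $\varphi_\varepsilon$ in $w$. It is uniformly Lipschitz, convex in $w$, and within $C\varepsilon$ of $a$.

Fix $z$ and follow a braking trajectory while $y(t)\in Y_2$. Since the kernel is radial,
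$$\hat a(y(t),w(t))=\int\operatorname{dist}\bigl(z-\zeta,\ p(t)+R(t)D(y(t))\bigr)\,\varphi_\varepsilon(\zeta)\,d\zeta .$$
This is nondecreasing in $t$ because $D$ is shrinking. Thus

$$\mathcal L\hat a\ge0\quad\text{almost everywhere on }Y_2\times\mathbb R^l.\tag{C.3}$$

### C.3. One polynomial for each scale

Choose $N$ with $\varepsilon/2<2^{-N}\le\varepsilon$, and fix $r_0\ge1$ with $Y_1\subset r_0\mathbb B$. Let $r_j=2^{-j}$ for $1\le j\le N$, and let $r_{N+1}=0$. For $0\le j\le N$, put

$$\delta_j=\varepsilon2^{-j/2},\qquad d_j=2^{-j/2}/\varepsilon,\qquad Z_j=Z\cap\{|y|\le2r_j\}.$$

Then $Z_0=Z$, and

$$d_j\le r_j/\delta_j\le Cd_j,\qquad d_j\ge(2\varepsilon)^{-1/2},\qquad \sum_jd_j\le C/\varepsilon,\qquad \delta_j\ge\varepsilon^{3/2}/2 .$$

In particular, $2^{-d_j}$ is negligible.

**Lemma C.1.** *There are polynomials $P_0,\dots,P_N$ of degree at most $C/\varepsilon$, and integers $\mu_j\in[d_j,Cd_j]$, with the following properties.*

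- *(a) On $Z_j$, we have $|P_j-a|\le C\varepsilon$ and $\nabla_w^2P_j\succeq-\eta I$. If $j\ge1$, then also $P_j\ge P_{j-1}$ on $Z_j$.*
- *(b) On $Z_j\cap\{|y|\ge r_{j+1}/2\}$, we have $\mathcal LP_j\ge\varepsilon^2|y|^2$.*
- *(c) The derivatives of order zero to two of $P_j$, and of $P_{j-1}$ if $j\ge1$, are bounded by $\varepsilon^{-C}$ on $Z_j$. On $Z\setminus Z_j$ they are bounded by $\varepsilon^{-C}(|y|/r_j)^{\mu_j}$.*

*Proof.* **Smoothing in the state.** For $j<N$, let $\Phi_j$ be the convolution of $\hat a$ with $\varphi_{\delta_j}$ in $y$. It is convex in $w$ and within $C\delta_j$ of $\hat a$.

Let $X$ be the vector field of $\mathcal L$. For $y\in Y_1$ and almost every $w\in W\mathbb B$,
$$\mathcal L\Phi_j(y,w)=\int\nabla\hat a(y-\zeta,w)\cdot X(y,w)\,\varphi_{\delta_j}(\zeta)\,d\zeta .$$
For $|\zeta|$ below a fixed threshold, (C.3) and the Lipschitz continuity of $X$ bound the scalar product below by $-C|\zeta|$. For larger $|\zeta|$, the same bound holds because the scalar product is bounded. By continuity,

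$$\mathcal L\Phi_j\ge-C\delta_j\quad\text{on }Z.\tag{C.4}$$

**Taylor truncation.** Consider a derivative of $\Phi_j$ taken $k_1$ times in unit directions of $y$ and $k_2$ times in unit directions of $w$. Placing one derivative on $a$ and applying Bernstein's inequality to the rest bounds it by $C\delta_j^{-k_1}\varepsilon^{-k_2}$. For bounded $w$, this also holds when $k_1=k_2=0$.

Work on $2r_j\mathbb B\times W\mathbb B$. First expand $\Phi_j$ in $y$ at $0$, keeping degrees below $k_1=\lceil4er_j/\delta_j\rceil$. The remainder is at most
$$C(2r_j/\delta_j)^{k_1}/k_1!\le C2^{-k_1}.$$
Next expand the result in $w$ at $0$, keeping degrees below $k_2$. This remainder is at most
$$Ce^{2r_j/\delta_j}(W/\varepsilon)^{k_2}/k_2!,$$
which is negligible when $k_2$ is a large enough multiple of $1/\varepsilon$.

Taking up to two derivatives changes these estimates by at most a factor $\varepsilon^{-C}$. We obtain a polynomial $T_j$, of degree at most $Cd_j$ in $y$ and $C/\varepsilon$ in $w$, such that $T_j-\Phi_j$ is negligible in $C^2$ on this set.

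**The scales $j<N$.** Let $V_j=|y|^2/r_j^2$ for $1\le j<N$. For $0\le j<N$, define
$$P_j=T_j-M_1\delta_jV_j-M_2\delta_j .$$

On the set in (b), we have $\mathcal LV_j\le-\min(1,\gamma/8)$, by (C.1) and the choice of $V_0$. By (C.4), a large $M_1$ gives $\mathcal LP_j\ge\delta_j\ge\varepsilon^2|y|^2$ there.

The functions $V_j$ are uniformly bounded on $Z_j$. Hence
$$|P_j+M_2\delta_j-\hat a|\le C\delta_j\quad\text{on }Z_j,$$
with $C$ independent of $M_2$. Since $\delta_{j-1}=\sqrt2\,\delta_j$, a large $M_2$ gives $P_j\ge P_{j-1}$ on $Z_j$ for $1\le j<N$. The other claims in (a) follow from the properties of $\Phi_j$.

**The last scale.** Let $T_*$ be a Taylor polynomial of $\hat a(0,\cdot)$ at $0$. As above, degree $C/\varepsilon$ gives a negligible $C^2$ error on a fixed ball containing $\tilde w(Z)$.

Shrinking at $y=0$ gives $e^{t\Omega_0}D(0)\subset D(0)$ for $t\ge0$. Equality holds, since an isometry of a compact set into itself is onto. Thus $\hat a(0,\cdot)$ and its Taylor polynomial $T_*$ are invariant under $e^{t\Omega_0}$. By (C.2), $\mathcal L[T_*(\tilde w)]=O(|y|^2)$ on $Z$.

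Define
$$P_N=T_*(\tilde w)-M_3|y|^2+M_4\varepsilon .$$
By (C.1), a large $M_3$ gives (b). On $Z_N$ we have $|y|\le2\varepsilon$, so $T_*(\tilde w)=\hat a(y,w)+O(\varepsilon)$. A large $M_4$ therefore gives $P_N\ge P_{N-1}$ there. The Hessian bound holds because $\tilde w$ is affine in $w$.

**Growth.** The bounds on $Z_j$ in (c) follow from the derivative estimates above. For $P_N$ they hold on all of $Z$. In the remaining cases with $j\ge1$, the polynomials have degree at most $Cd_j$ in $y$, and $2r_j\mathbb B\subset Y_1$. Chebyshev's inequality in $y$ gives the bounds outside $Z_j$. ∎

### C.4. Joining the scales

For $1\le j\le N$, define
$$\chi_j=\frac1{1+(|y|/r_j)^{2\mu_j}},\qquad \psi_j=\chi_1\cdots\chi_j .$$
Set $\psi_0=1$ and $\psi_{N+1}=0$. The weights $\theta_j=\psi_j-\psi_{j+1}$ are nonnegative and sum to one. Let
$$\Gamma=\sum_{j=0}^N\theta_jP_j .$$
Summation by parts gives

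$$\mathcal L\Gamma=\sum_{j=0}^N\theta_j\,\mathcal LP_j+\sum_{j=1}^N(\mathcal L\psi_j)(P_j-P_{j-1}).\tag{C.5}$$

We estimate the terms with index $j$ at points of $Z$.

*Outside $Z_j$.* Here $\theta_j\le\psi_j\le(r_j/|y|)^{2\mu_j}$. Since $|G(y)|\le C|y|$ and $\sum_i\mu_i\le C/\varepsilon$, we also have $|\mathcal L\psi_j|\le C\psi_j/\varepsilon$.

By (c), the weight $\theta_j$ and the products of $\theta_j$ or $\mathcal L\psi_j$ with any derivative listed in (c) are at most $\varepsilon^{-C}2^{-\mu_j}$ in size. Since $|y|>\varepsilon$ here, all these quantities are bounded by $\eta|y|^2$.

*Where $|y|<r_{j+1}/2$.* Here
$$\theta_j\le1-\chi_{j+1}\le(|y|/r_{j+1})^{2\mu_{j+1}}\le\eta|y|^2 .$$
By (c), a bound of the same form holds for $|\theta_j\mathcal LP_j|$.

*Throughout $Z_j$, for $j\ge1$.* Here $|y|\le1$ and $\psi_j$ decreases with $|y|$, so (C.1) gives $\mathcal L\psi_j\ge0$. By (a), the corresponding term in the second sum of (C.5) is nonnegative.

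Together with (b), these estimates give, on all of $Z$,
$$\theta_j\mathcal LP_j\ge(\theta_j\varepsilon^2-\eta)|y|^2,\qquad (\mathcal L\psi_j)(P_j-P_{j-1})\ge-\eta|y|^2 .$$
There are only $O(\log(1/\varepsilon))$ terms, and the weights do not depend on $w$. Using (a) and (c), we conclude that on $Z$

$$\mathcal L\Gamma\ge\tfrac12\varepsilon^2|y|^2,\qquad |\Gamma-a|\le C\varepsilon,\qquad -\eta I\preceq\nabla_w^2\Gamma\preceq\varepsilon^{-C}I.\tag{C.6}$$

### C.5. Strong convexity and clearing the denominator

The function $\Gamma$ is a polynomial in $w$ of some degree $k\le C/\varepsilon$. Put $\mu=k+1+\lceil1/\varepsilon\rceil$ and
$$\tilde\Gamma=\Gamma+\varepsilon^3|\tilde w|^2+(|\tilde w|/\rho)^{2\mu}-M_5\varepsilon .$$

*Convexity.* For $|w|\le W$, (C.6) gives $\nabla_w^2\tilde\Gamma\succeq(2\varepsilon^3-\eta)I\succ0$.

For $|w|\ge W$, Chebyshev's inequality gives $\|\nabla_w^2\Gamma\|\le\varepsilon^{-C}(2|w|/W)^k$. In this range $|\tilde w|/\rho\ge2|w|/W\ge2$, so
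$$\nabla_w^2(|\tilde w|/\rho)^{2\mu}\succeq\frac{2\mu}{\rho^2}\Bigl(\frac{2|w|}W\Bigr)^{2\mu-2}I .$$
This term dominates for small $\varepsilon$. Hence $\nabla_w^2\tilde\Gamma\succ0$ on $Y_1\times\mathbb R^l$.

*Approximation.* On $Z^\circ$, the two added convex terms are $O(\varepsilon^3)$. For large $M_5$, (C.6) therefore gives $\tilde\Gamma<0$ on $D(y)$. It also gives $\tilde\Gamma>0$ where $C\varepsilon\le\operatorname{dist}(w,D(y))\le1$, for a suitable $C$. By convexity,
$$\{w:\tilde\Gamma(y,w)\le0\}\subset D(y)+C\varepsilon\mathbb B .$$

*Shrinking.* By (C.2), applying $\mathcal L$ to the added terms gives $O(\varepsilon^3|y|^2)$ on $Z^\circ$. By (C.6), $\mathcal L\tilde\Gamma\ge0$ on $Z^\circ$, which contains the zero set of $\tilde\Gamma$ over $Y_1$.

Finally, let
$$Q(y)=\prod_{j=1}^N\bigl(1+(|y|/r_j)^{2\mu_j}\bigr),\qquad P=Q\,\tilde\Gamma .$$
Each $Q\theta_j$ is a polynomial of degree at most $2\sum_i\mu_i\le C/\varepsilon$. Thus $P$ is a polynomial of degree at most $C/\varepsilon$.

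Since $Q>0$ does not depend on $w$, statements 1 and 2 hold. Where $P=0$, we have $\mathcal LP=Q\,\mathcal L\tilde\Gamma\ge0$, which is statement 3.

Statements 1 and 2 imply that the sublevel sets are compact, have nonempty interior, and have nonzero boundary gradient. Hence $\mathcal C$ is a strongly convex map. By (3.1) and statement 3, $\dot H=-\lambda\,\mathcal LP\le0$ under $\kappa$. By (3.2), $\kappa(y)$ satisfies (2.2). ∎

## Appendix D. Proof of Theorem 5.2

Take $\dot p=v$ and $\dot v=u$ in $\mathbb R^3$, with $y=v$, body $\mathbb B$, $\mathcal U=4\mathbb B$, $\mathcal Y=\{|v|<4\}$ and $V=|v|^2/4$.

For $j\ge1$, consider the circle on the unit sphere
$$v_j(\tau)=\bigl(\sqrt{1-4^{-j}}\cos\tau,\ \sqrt{1-4^{-j}}\sin\tau,\ 2^{-j}\bigr).$$
Place $2^j$ equally spaced *nodes* on it. Let $s(v)$ be the distance from $v$ to the set of all nodes on all circles.

The midpoint of an arc between adjacent nodes on circle $j$ is at distance at least $2^{-j}$ from the nodes on that circle. Its distance from every other circle is at least $2^{-j-1}$. Thus $s\ge2^{-j-1}$ at these midpoints.

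Choose a smooth $b\ge0$ supported in $[1/2,1]$ with $\int b=1$, and set
$$\kappa(v)=-\frac{v}{1+b(|v|)\,s(v/|v|)},\qquad \kappa(0)=0.$$
This controller is Lipschitz, equals $-v$ near $0$, and satisfies Assumption 2.2.

For $|v|=1$, the motion is straight and has length $\int_0^1(1+b(\sigma)s(v))\,d\sigma=1+s(v)$. Therefore
$$S(v)=\mathbb B+[0,\,1+s(v)]\,v .$$

Choose $j$ with $d<2^j\le2d$, and suppose that $\varepsilon<2^{-j-2}$. The function
$$f(\tau)=P\bigl(v_j(\tau),\ (2+2^{-j-2})\,v_j(\tau)\bigr)$$
is a trigonometric polynomial of degree at most $d$.

At each node, the test point lies at distance $2^{-j-2}>\varepsilon$ from the braking hull, so $f>0$. At each midpoint, it lies in the hull, so $f\le0$. After subtracting a small positive constant, $f$ has at least $2^{j+1}>2d$ sign changes per period, which is impossible. Hence $\varepsilon\ge2^{-j-2}\ge1/(8d)$. ∎
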